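# Placing Green Bridges Optimally, with a Short Hardness Proof for Cycle Habitats

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-Reach Green Bridges Placement, one selects as few edges of a graph as possible so that each of several given vertex sets, the habitats, is connected. Herkenrath, Fluschnik, Grothe, and Kellerhals showed that this is NP-hard for habitats inducing cycles, under several restrictions on the graph. We derive every case of their theorem from one construction scheme and one counting argument, without their crown gadget, parity distinction, or binary trees. The proof also gives three sharper statements. The problem is NP-hard for 5-cycle habitats in planar graphs, for cycle habitats of any fixed length at least four in graphs of maximum degree seven, and for cycle habitats of unbounded length in planar graphs of maximum degree three.

## 1 Introduction

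Roads cut animal habitats into patches, and green bridges can join the patches again. Fluschnik and Kellerhals [2] represent patches by vertices and possible bridges by edges. With unit building costs, their model reads as follows.

**Problem 1.** 1-Reach Green Bridges Placement (1-Reach GBP)

**Input:** A graph $G$, a family $\mathcal H$ of vertex sets of size at least two (the *habitats*), and a nonnegative integer $k$.

**Question:** Can one choose a set $F$ of at most $k$ edges of $G$ so that the graph $(H,\{e\in F : e\subseteq H\})$ is connected for all $H\in\mathcal H$?

Herkenrath et al. [4, Theorem 1] established NP-hardness for habitats inducing cycles. Their proof has four constructions, each with its own correctness argument. All four force edges into the solution by two-vertex habitats. These habitats are then replaced by *crowns*, gadgets with three paths, two habitats, and two length parameters. Seven parameter pairs occur, and the planar case splits by the parity of the cycle length.

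**Our contributions.** We give a shorter proof of the whole theorem, with the improvements listed in Table 1.

| Habitats induce | NP-hardness in [4] | NP-hardness here |
|---|---|---|
| $P_2$ or $C_3$ | cliques | cliques, also without $P_2$ |
| $C_\ell$, fixed $\ell\ge3$ | general graphs | general graphs |
| $C_\ell$, fixed $\ell\ge4$ | planar, if $\ell\ne5$ | planar |
| $P_2$ or $C_\ell$, fixed $\ell\ge4$ | $\Delta\le4$ | $\Delta\le4$ |
| $C_\ell$, fixed $\ell\ge4$ | $\Delta\le10$ | $\Delta\le7$ |
| $P_2$ or any cycle | planar, $\Delta\le3$ | planar, $\Delta\le3$ |
| any cycle | planar, $\Delta\le9$ | planar, $\Delta\le3$ |

*Table 1: Comparison with [4, Theorem 1]. Here $\Delta$ is the maximum degree.*

The main point is that auxiliary edges need not be forced. We count the edges that a solution *omits*. If $g$ cycle habitats cover the auxiliary edges, then at most $g$ of these edges are omitted, and it does not matter which ones. This makes crowns unnecessary. In addition, a 3-coloring of the input handles all lengths $\ell\ge4$ of the planar case at once. Finally, a ladder with subdivided rungs replaces the binary trees, and one habitat covers all its auxiliary edges.

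**Further related work.** Several ingredients come from [4]. Our prism for $\ell=3$ and $\ell=4$ and our wheel for $\ell=4$ are the graphs of their Constructions 1, 3, and 2, respectively. They also lengthen habitats by subdividing edges. Our pins are their two-vertex habitats, and our ear is a $(0,\ell-2)$-crown with one crown-path left out. Observation 1 is the fact behind their matching algorithm. Observation 2 uses Poljak's subdivision argument [5].

Wallisch et al. [6] study a diameter variant that agrees with 1-Reach GBP when habitats have at most three vertices. They show that this case is polynomial-time solvable on planar graphs and NP-hard for maximum degree five. Ellmies and Fluschnik [1] study a 2-connectivity variant. The only outside result our proof relies on is the NP-hardness of Vertex Cover on graphs of maximum degree at most three [3].

## 2 Preliminaries

**Graph Theory.** Graphs are finite and simple. The length of a path is its number of edges. We write $P_2$ for a single edge, $C_\ell$ for the cycle of length $\ell$, and $\alpha(X)$ for the size of a largest independent set of a graph $X$.

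For $t\ge1$, the graph $X^{(t)}$ arises from $X$ by replacing each edge with a path of length $t$. The graph $X^{(0)}$ is a single vertex, which represents all vertices of $X$. For every $t\ge0$, adjacent vertices of $X$ thus have distance $t$ in $X^{(t)}$.

**Basic Observations.** An *edge of* a habitat $H$ is an edge of $G[H]$. It is *private* if it is an edge of no other habitat. A set $D\subseteq E(G)$ is *removable* if $E(G)\setminus D$ connects every habitat in the sense of Problem 1. Since a cycle stays connected after one edge deletion but not after two, we have the following.

**Observation 1.** *Suppose that each habitat induces a $P_2$ or a cycle. Then $D$ is removable if and only if it contains no edge of a $P_2$-habitat and at most one edge of each cycle habitat.*

## 3 Lower Bounds

Each item below implies the item with the same number in [4, Theorem 1].

**Theorem 1.** *1-Reach GBP is NP-hard in each of the following settings.*

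1. *All habitats induce a $C_\ell$, for any fixed $\ell\ge3$. For $\ell=3$, one may also require $G$ to be a clique.*
2. *All habitats induce a $C_\ell$, for any fixed $\ell\ge4$, and $G$ is planar.*
3. *For any fixed $\ell\ge4$, each habitat induces a $P_2$ or a $C_\ell$, and $\Delta(G)\le4$. The same holds if all habitats induce a $C_\ell$ and $\Delta(G)\le7$.*
4. *All habitats induce cycles, $G$ is planar, and $\Delta(G)\le3$.*

In [4], degree conditions are written as "$\Delta(G)\ge d$", meaning hardness for each maximum degree from $d$ on. That form follows by adding a disjoint star that meets no habitat.

We reduce from the following problem.

**Problem 2.** 3-Colored Subcubic Independent Set

**Input:** A graph $Q$ on vertices $v_1,\dots,v_n$ with all degrees in $\{1,2,3\}$, a proper coloring $\chi\colon V(Q)\to\{1,2,3\}$, and an integer $p\le n$.

**Question:** Is $\alpha(Q)\ge p$?

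**Observation 2.** *Problem 2 is NP-hard.*

*Proof.* Without the coloring, this follows from [3] by discarding isolated vertices and passing from vertex covers to their complements. To obtain the coloring, give all original vertices color 1, and replace each edge $uv$ by a path $u,s,t,v$ whose inner vertices get colors 2 and 3.

Each replacement raises $\alpha$ by exactly one. An old independent set misses $u$ or $v$, so it extends by $s$ or $t$. A new independent set contains at most one of $s,t$, and neither if it contains both $u$ and $v$. So it becomes an old independent set after deleting at most one vertex. ∎

**Constructions.** Vertices of $Q$ become rungs between two rails, and edges of $Q$ become cycles through two rungs.

**Construction 1.** Let $(Q,\chi,p)$ be an instance of Problem 2. Take two disjoint graphs $A$ and $B$, the *rails*. For each $v\in V(Q)$, add a new path $R_v$, a *rung*, from a vertex of $A$ to a vertex of $B$. We use three shapes, where $K_3$ has the three colors as its vertices.

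| Shape | $A$ | $B$ | Ends of $R_v$ | Rung length |
|---|---|---|---|---|
| *prism* ($\ell\ge3$) | $Q^{(\ell-3)}$ | $Q$ | $v$ in $A$ and $v$ in $B$ | 1 |
| *wheel* ($\ell\ge4$) | $K_3^{(\ell-4)}$ | one vertex $y$ | $\chi(v)$ and $y$ | 2 |
| *ladder* | path $a_0\dots a_{n+1}$ | path $b_0\dots b_{n+1}$ | $a_i$ and $b_i$, for $v=v_i$ | 2 |

For each $uv\in E(Q)$, join the ends of $R_u$ and $R_v$ by a shortest path in $A$ and a shortest path in $B$, possibly of length zero. Together with the two rungs, these paths form a cycle $Z_{uv}$. Make $V(Z_{uv})$ a habitat.

Next, add further habitats, the *guards*, in one of three ways.

- *Pins:* Each rail edge is a guard.
- *Ears:* For each rail edge, add a new path of length $\ell-1$ between its endpoints. The vertex set of this path is a guard.
- *Rim* (ladder only): Add the edges $a_0b_0$ and $a_{n+1}b_{n+1}$. The only guard is $V(A)\cup V(B)$; see Figure 1.

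Let $G$ be the resulting graph, let $g$ be the number of guards that induce cycles, and set $k:=|E(G)|-g-p$. ⋄

```
a0 --- a1 --- a2 --- a3 --- a4
|      |      |      |      |
|      o      o      o      |
|      |      |      |      |
b0 --- b1 --- b2 --- b3 --- b4
```

*Figure 1: The ladder with its rim for $n=3$. The rungs are subdivided, so they are chords neither of the rim nor of any cycle $Z_{uv}$.*

For fixed $\ell$, the construction takes polynomial time. The cycle $Z_{uv}$ has length $2+(\ell-3)+1=\ell$ in the prism. It has length $4+(\ell-4)=\ell$ in the wheel, because $\chi(u)\ne\chi(v)$.

An ear guard induces a $C_\ell$ in which the new edges are private. The rim induces a cycle in which $a_0b_0$ is private. Hence all three kinds of guards have the following property.

> $(*)$ The edges of the guards are exactly the edges outside the rungs. Each guard induces a $P_2$ or a cycle with a private edge.

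**Correctness.** One lemma covers all shapes and guards.

**Lemma 1.** *In Construction 1, every cycle $Z_{uv}$ is induced, and the largest removable set has size $g+\alpha(Q)$. Hence the constructed instance is a yes-instance if and only if $\alpha(Q)\ge p$.*

*Proof.* No rail edge is a chord of $Z_{uv}$, since $Z_{uv}$ meets each rail in a shortest path. Every edge added for a guard has an endpoint outside $Z_{uv}$. So does every edge of a third rung $R_w$. In the wheel and the ladder, this endpoint is the middle vertex of $R_w$. In the prism, it is the vertex $w$ of $B$. Thus $Z_{uv}$ is induced, and Observation 1 applies.

$(\ge)$ Let $I$ be a largest independent set of $Q$. Pick one edge of $R_v$ for each $v\in I$, and one private edge of each cycle guard. By $(*)$, these are $g+\alpha(Q)$ edges, a cycle guard contains exactly one of them, and a $P_2$-guard contains none. Each $Z_{uv}$ contains at most one of them, since $u$ and $v$ are not both in $I$. So the picked set is removable.

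$(\le)$ Let $D$ be removable. By $(*)$, at most $g$ edges of $D$ lie outside the rungs. For each $uv\in E(Q)$, at most one edge of $D$ lies in $R_u\cup R_v\subseteq Z_{uv}$. As $Q$ has no isolated vertex, the rung edges of $D$ therefore belong to distinct, pairwise nonadjacent vertices of $Q$. So $|D|\le g+\alpha(Q)$. ∎

*Proof of Theorem 1.* By Observation 2 and Lemma 1, it remains to choose the shape and the guards.

1. Take the prism with ears. All habitats induce a $C_\ell$. For $\ell=3$ the habitats are cliques, so adding all missing edges to $G$ changes neither the graphs they induce nor the answer.

2. Take the wheel with ears. All habitats induce a $C_\ell$. The rail $A$ is a vertex or a cycle. Place $y$ in a face of $A$, draw the rungs in that face as bundles of parallel paths, and draw each ear alongside its rail edge. This drawing has no crossing.

3. Take the prism. For $\ell\ge4$, each rail vertex meets at most three rail edges and at most one rung. With pins, each habitat induces a $P_2$ or a $C_\ell$, and $\Delta(G)\le4$. With ears, all habitats induce a $C_\ell$, and $\Delta(G)\le4+3=7$.

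4. Take the ladder with its rim. All habitats induce cycles, and $G$ is planar with $\Delta(G)\le3$, as drawn in Figure 1. ∎

## 4 Conclusion

Counting omitted edges yields all hardness results of [4] from a single lemma. The sharper statements also meet two known algorithms. On planar graphs, $C_\ell$-habitats are NP-hard for every fixed $\ell\ge4$, while $\ell=3$ is polynomial-time solvable [6, Theorem 1]. For cycle habitats of unbounded length, maximum degree three is NP-hard, while maximum degree two is polynomial-time solvable [4, Observation 2].

For a fixed $\ell\ge4$, our argument does not determine the smallest maximum degree at which $C_\ell$-habitats become hard. Nor does it give planarity, bounded degree, and fixed cycle length simultaneously.
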